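# Short Cutting-Plane Proofs for Integer Programs: Doing Without the Supergroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell's supergroup method improves bounds for a pure integer program by enlarging Gomory's group instead of adding cuts. It is shown here that Chvátal–Gomory cuts can reproduce these bounds at almost polynomial cost: every inequality valid for a group relaxation of order $N$ follows from $N^{O((\log\log N)^5)}$ cuts. This is a case of a general theorem. For a pure integer program with $m$ independent equations, optional bounds on the variables, and $m\times m$ subdeterminants at most $D$, every valid inequality follows from $2^{O(h\log^5h)}$ cuts, where $h=m+\log D+2$. The count does not depend on the number of variables, the right-hand side, the bounds or the inequality. As a function of $h$, the exponent is optimal apart from the logarithmic factor. The results assert that short proofs exist; they do not analyse a particular rule for choosing cuts.

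---

Gomory's group problem [16] replaces the equations of an integer program by congruences. Bell [2] showed that a larger group, together with Lagrange multipliers, raises the resulting bound to the optimal value of any bounded problem. Bell and Shapiro [3] built a duality theory on this fact. The supergroup was offered as a substitute for cuts, and its cost is its order $N$, the number of nodes in a shortest route problem. This leaves open whether the group is the stronger tool: can it certify a bound that no comparable number of cuts can reach?

This paper shows that whatever a group of order $N$ certifies, $N^{O((\log\log N)^5)}$ cuts also certify. In the other direction, a few cuts can do the work of an exponentially large group. The main theorem is more general. It gives cutting-plane proofs whose length is, up to polylogarithmic factors in the exponent, the size of the dynamic programming table for a program with few equations [13]. For a knapsack problem with integer weights at most $\Delta$ and arbitrary profits, $\Delta^{O((\log\log\Delta)^3)}$ cuts suffice.

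The classical upper bounds for cuts [8] depend on the number $n$ of variables. Cook, Coullard and Turán [9] refute an integer-free polytope with $n^{O(n)}$ cuts, and Cook, Gerards, Schrijver and Tardos [10] bound the Chvátal rank in terms of $n$ and the subdeterminants. Bhardwaj and Narayanan [5] obtain polynomial proofs in fixed dimension with the stronger split cuts. The closest earlier technique is the halving argument of Beame et al. [1], combined with the conversion of enumeration into cuts [9, 11]; see also [15]. On its own it leads to quasi-polynomial bounds, such as $\Delta^{O(\log\Delta)}$ for the knapsack problem.

There are now algorithms for programs with bounded variables whose exponent is nearly linear in $m$. They are due to Chen, Mao and Zhang [7] (for fixed $m$) and to Jansen and Schumacher; see the account in [6]. The recursion of [7] also sets aside variables that are heavy along a thin direction, as is done below. These algorithms merge subproblems with equal partial sums, an operation that is not a cutting-plane step. The main difficulty here is to do without it.

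The first section states the results. The second develops the tools, chiefly a flatness theorem for groups that is independent of the dimension. The third gives lower bounds, and the fourth proves the main theorem.

## 1. Cuts and Group Relaxations

Consider

$$P=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}, \tag{1}$$

where $A$ is an integer $m\times n$ matrix of rank $m\ge1$, the vector $b$ is integer, and each bound is an integer or infinite. An inequality is *valid* for a set if all integer points of the set satisfy it. Logarithms are to base 2, and all implied constants are absolute.

A *form* on a rational polyhedron $R$ is a function that agrees on $R$ with an affine function having integer coefficients and constant term. If a form satisfies $\phi<1$ on $R$, then $\phi\le0$ is a (Chvátal–Gomory) *cut* for $R$. An inequality is *derived from $R$ with $k$ cuts* if it holds after $k$ cuts have been added in succession, each being a cut for the polyhedron left by its predecessors. If nothing is left, $R$ is *refuted*. Deriving $cx\ge\infty$ means refuting $R$.

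If an affine map with integer coefficients sends $R'$ into $R$, every derivation from $R$ pulls back to $R'$. This covers passing to a subset, introducing slack variables, and adding variables together.

**Theorem 1.** Let every $m\times m$ subdeterminant of $A$ be at most $D$ in absolute value, and put $h=m+\log D+2$. Every linear inequality valid for $P$ can be derived from $P$ with at most

$$2^{O(m\log^5h\;+\;\log D\,\log^3h)} \tag{2}$$

cuts. If $P$ has no integer point, it can be refuted within the same bound.

The proof is in Section 4. For a lattice $\Lambda\subseteq\mathbb Z^m$ of finite index, define

$$X_\Lambda=\{x\in\mathbb Z^n: l\le x\le u,\ Ax-b\in\Lambda\},\qquad L_\Lambda(\pi)=\inf_{x\in X_\Lambda}\{cx+\pi(Ax-b)\}.$$

Gomory's group corresponds to the lattice generated by the columns of a basis. Bell's supergroup is obtained by multiplying those columns by positive integers, and his bound is the best value of $L_\Lambda(\pi)$.

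**Corollary 1.1.** Let $\Lambda$ have index at most $N$, where $N\ge16$, with no restriction on $m$ or the subdeterminants. Every inequality valid for $X_\Lambda$ can be derived from $P$ with $N^{O((\log\log N)^5)}$ cuts. In particular this holds for $cx\ge L_\Lambda(\pi)$, for every $\pi$. If $\mathbb Z^m/\Lambda$ is cyclic, the power 5 may be replaced by 3.

*Proof.* Write $\mathbb Z^m/\Lambda$ as a sum of $r\le\log N$ cyclic groups of orders $N_i$. The condition $Ax-b\in\Lambda$ becomes $\gamma_i(Ax-b)\equiv0\pmod{N_i}$ for certain integer rows $\gamma_i$. Write $\gamma_iA=g_i+N_i\alpha_i$, with $\alpha_i$ integer and $0\le g_{ij}<N_i$. The map $x\mapsto(x,\alpha_1x,\dots,\alpha_rx)$ sends $P$ into

$$\{(x,v): g_ix+N_iv_i=\gamma_ib\ \ (i\le r),\ \ l\le x\le u\}.$$

The integer points of this polyhedron project onto $X_\Lambda$. It has $r$ equations, and its subdeterminants are at most $Nr^{r/2}$ by Hadamard's inequality. Apply Theorem 1. Finally, $cx+\pi(Ax-b)\ge L_\Lambda(\pi)$ is valid for $X_\Lambda$ and reads $cx\ge L_\Lambda(\pi)$ on $P$. ||

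**Corollary 1.2.** Consider a system of bounds on integer variables and a fixed number of linear inequalities with integer data, whose coefficients are at most $\Delta\ge16$ in absolute value. Every valid inequality can be derived with $\Delta^{O((\log\log\Delta)^3)}$ cuts. Here the constant may depend on the number of inequalities.

*Proof.* Add slack variables. Then $m$ is fixed and $D=\Delta^{O(1)}$. ||

One inequality gives the knapsack problem. Two give the inference rule of *semantic* cutting planes, which allows any consequence of two inequalities over $\{0,1\}^n$. Filmus, Hrubeš and Lauria [14] showed that this rule is exponentially stronger than cuts when coefficients are large. Lauria and Thapen [17] simulated it efficiently when coefficients grow very slowly. Corollary 1.2 gives polynomial overhead for $\Delta\le n^{1/(\log\log n)^3}$, and overhead $n^{O((\log\log n)^3)}$ for all polynomially bounded coefficients.

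## 2. The Method

Replacing $h$ by a larger integer, at least some absolute constant, changes only the constant in (2). So assume that $h$ is a large integer. Call a quantity *moderate* if it is at most $2^{O(h)}$.

Let $B$ be an $m\times m$ submatrix of $A$ with largest absolute determinant. By Cramer's rule, $\|B^{-1}A_j\|_\infty\le1$ for every column $A_j$. After unimodular row operations, $B$ may be taken to be triangular.

Write $\kappa(R)$ for one plus the least number of cuts that refute $R$. A *slice* by a form $\phi$ is a set $R\cap\{\phi=i\}$ with $i$ an integer. The *oscillation* of a function on $R$ is its supremum minus its infimum.

The first three lemmas adapt known arguments: the lifting of cuts from a face [9, 11], the scaling of costs [12], and halving [1].

**Lemma 2.** Let $\phi$ be a form on $R$.

i) If $\phi\le k$ on $R$ for an integer $k\ge0$, and the slices $\phi=1,\dots,k$ have $\kappa\le S$, then $\phi\le0$ can be derived with $kS$ cuts.

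ii) If $\phi$ has oscillation at most $\lambda$ and all its slices have $\kappa\le S$, then $\kappa(R)\le(\lambda+4)S$.

*Proof.* Let $\psi\le0$ be a cut for the nonempty face $\phi=k$. By linear programming duality, $\psi+\mu(\phi-k)<1$ on $R$ for all large integers $\mu$. This gives a cut for $R$ with the same effect on the face. Lift a refutation of the face in this way. Then $\phi<k$ on what remains, so $\phi\le k-1$ is one more cut. Repetition gives i). For ii), apply i) to all slices in the smallest integer interval containing the range of $\phi$. ||

Using ii) will be called *enumerating* $\phi$, at the *price* $\lambda+4$. Prices multiply.

**Lemma 3.** Let the coordinates in a set $C$ be nonnegative on $R$, and let $X\subseteq\mathbb Z_+^C$. For $c\in\{0,\dots,M\}^C$ put $z(c)=\min_{x\in X}cx$. Suppose that, unless $X$ is empty, each of these minima is attained at a point whose coordinate sum is at most an integer $a$. Suppose also that every polyhedron

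$$R_c=R\cap\Big\{cx_C\le z(c)-1,\ \sum_{j:c_j>0}x_j\le2a\Big\} \tag{3}$$

has $\kappa\le S$. Then each inequality $cx_C\ge z(c)$ can be derived with $S+2aS\log(M+1)$ cuts.

*Proof.* If $X$ is empty, then $R_0=R$ is refuted. Otherwise the case $c=0$ is trivial. For $c\ne0$ write $c=2c'+e$, where $e_j\in\{1,2\}$ if $c_j>0$ and $e_j=0$ if $c_j=0$. Then $\|c'\|_\infty+1\le(\|c\|_\infty+1)/2$.

By induction, derive $c'x_C\ge z(c')$. Since $z(c)\le2z(c')+2a$, the form $\phi=z(c)-cx_C$ now satisfies $\phi\le2a-ex_C$. Its slices $\phi\ge1$ therefore lie in $R_c$, and Lemma 2 derives $\phi\le0$ with $2aS$ further cuts. ||

The *bounded setting* is the following. The variables in a set $J$ satisfy $0\le x_j\le u_j$ and have integer costs $c_j\ge0$. The three numbers $|J|$, $\sum_Ju_j$ and $\log(\|c\|_\infty+1)$ are at most a moderate integer $a$. For $I\subseteq J$, let $Y_I=\prod_{j\in I}[0,u_j]$ and

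$$f_I(v)=\min\{c_Iy: y\in Y_I\cap\mathbb Z^I,\ A_Iy=v\}.$$

Call $I$ *$K$-confined* on $R$ if there are integers $x_j^0$ and signs such that the forms $\xi_j=\pm(x_j-x_j^0)$, $j\in I$, are nonnegative on $R$ and have sum at most $K$. A subset of a confined set is confined, and the constants add under unions.

If $I$ is $K$-confined, then $A_I(x_I-x_I^0)=B\zeta$ with $\|\zeta\|_\infty\le K$. Enumerate the coordinates of $A_Ix_I$ in triangular order. Once the earlier ones are fixed, the $i$th has oscillation at most $2K|B_{ii}|$. So $A_Ix_I$ can be enumerated at the price

$$D(2K+4)^m. \tag{4}$$

**Lemma 4.** In the bounded setting, let $I$ be $K$-confined on $R$, with $K$ an integer, and let $A_Ix_I=v$ on $R$. Then $c_Ix_I\ge f_I(v)$ can be derived with fewer than $H(K)$ cuts, where for $K\ge2$

$$\log H(K)=O\big((h+m\log K)\log K\big).$$

*Proof.* If $K=0$, then $x_I$ is a fixed integer vector and no cut is needed. Let $K\ge1$ and $k=\lfloor K/2\rfloor$. By Lemma 3 it suffices, up to a moderate factor, to refute $R\cap\{c_Ix_I\le f_I(v)-1\}$ for every admissible $c$.

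Number the elements of $I$. Using Lemma 2 i), derive $\xi_1+\dots+\xi_j\le k$ for $j=1,2,\dots$ in turn. On a slice where this sum exceeds $k$, both $I_1=\{i\in I:i<j\}$ and $I_2=\{i\in I:i>j\}$ are $k$-confined. Enumerate $x_j$ and $v_1=A_{I_1}x_{I_1}$. This also fixes $v_2=A_{I_2}x_{I_2}$. By induction, derive $c_{I_1}x_{I_1}\ge f_{I_1}(v_1)$ and $c_{I_2}x_{I_2}\ge f_{I_2}(v_2)$. Nothing remains, because

$$f_{I_1}(v_1)+c_jx_j+f_{I_2}(v_2)\ge f_I(v).$$

After the last $j$, the set $I$ itself is $k$-confined and induction applies once more. Thus $H(K)\le2^{O(h)}(2K+4)^{m+2}H(k)$, which gives the bound. ||

Lemma 4 is too expensive when $K$ is as large as $D$. It will be used only with $\log K=O(\log^2h)$. The remaining variables are handled by the next theorem. It says that if fractional points beat the group problem, and the characters examined so far do not explain why, then some other character is flat on all those points.

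Let $G$ be a finite abelian group with elements $g_j$, $j\in W$. Let $Y=\prod_{j\in W}[0,u_j]$ with $u_j$ nonnegative integers, and let $c\in\mathbb R^W$. Write $gy=\sum g_jy_j$ for integer $y$, and put

$$f(s)=\min\{cy:y\in Y\cap\mathbb Z^W,\ gy=s\}\qquad(s\in G).$$

A *character* is a homomorphism $\chi:G\to\mathbb R/\mathbb Z$. Its *lift* is the row vector $\bar\chi\in(-\frac12,\frac12]^W$ with $\bar\chi_j\equiv\chi(g_j)$. Write $\langle\alpha\rangle$ for the distance from $\alpha$ to the nearest integer, and $\|\psi\|_\sigma=\sum_j\sigma_j|\psi_j|$ for weights $\sigma\ge0$.

A *signed combination* has coefficients in $\{0,\pm1\}$. A family is *dissociated* if no nontrivial signed combination of it vanishes. In a group of order at most $2^t$, such a family has at most $t$ members, since its subset sums are distinct. Dissociated sets and the Fourier argument in Step 2 below, which is Bogolyubov's, are standard tools of additive combinatorics [19].

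**Theorem 5.** Let $t$ be a sufficiently large integer, and let $|G|\le2^t$. Let $\mathcal M$ be a nonempty set of pairs $(y,s)\in Y\times G$ with $cy<f(s)$. Let $\mathcal E$ be a set of characters such that, for every $\chi\in\mathcal E$ and all $(y,s),(y',s')\in\mathcal M$,

$$\|\bar\chi\|_\infty\le\frac1{10t},\qquad \bar\chi y\equiv\chi(s)\pmod 1,\qquad |\bar\chi(y-y')|\le\frac18. \tag{5}$$

Then there is a character $\chi\notin\mathcal E$ such that, for all $(y,s),(y',s')\in\mathcal M$,

$$\sum_j|\bar\chi_j|\,|y_j-y'_j|\le\rho,\qquad\text{where }\rho=4t^{10}. \tag{6}$$

*Proof.* Suppose that every character outside $\mathcal E$ violates (6).

*Step 1: a central point.* Any two members of $\mathcal M$ define, by the left side of (6), an even subadditive function $\nu(\chi)$. For as long as possible, choose $\chi_i\notin\mathcal E$ with $\nu_k(\chi_i)\le\rho/t$ for all $k<i$, and then choose $\nu_i$ with $\nu_i(\chi_i)>\rho$.

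This stops within $t$ steps. Otherwise $\chi_1,\dots,\chi_{t+1}$ satisfy a signed relation, and its least index $i$ gives $\nu_i(\chi_i)\le t\cdot\rho/t$. Add arbitrary choices to obtain exactly $t$ functions $\nu_i$, defined by $2t$ members of $\mathcal M$.

Let $p$ be the average of the corresponding $2t$ points of $Y$, and put $\sigma_j=\min(p_j,u_j-p_j)$. For each of the $t$ choices, $\sigma_j\ge|y_j-y_j'|/(2t)$. Consequently

$$\|\bar\chi\|_\sigma\le2t^8\quad\text{implies}\quad\chi\in\mathcal E. \tag{7}$$

Let $\mathcal F=\{\chi:\|\bar\chi\|_\sigma\le t^7\}\subseteq\mathcal E$, and let $V_0$ be the real span of the lifts of $\mathcal F$. Every member of $\mathcal F$ is a signed combination of a maximal dissociated subset of $\mathcal F$. By the first condition in (5), the same relation holds between the lifts. So $\dim V_0\le t$. Let $V$ be the span of $V_0$ and $c$.

*Step 2: a reserve of corrections.* We construct integer vectors $r^+,r^-\ge0$, with $r=r^++r^-\le u$, having two properties.

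a) $\|\psi\|_r\le\frac15\|\psi\|_\sigma$ for every $\psi\in V$.

b) If $s\in G$ and $\langle\chi(s)\rangle\le\frac14$ for all $\chi\in\mathcal F$, then $s=gw$ for an integer vector $w$ with $-r^-\le w\le r^+$.

Take $\lceil\sigma_j\rceil\le u_j$ tokens labelled $j$, and $5t^4$ bins. Independently, put each token labelled $j$ into any given bin with probability $2t^{-6}\sigma_j/\lceil\sigma_j\rceil$, and otherwise discard it. Let $r_j$ count the tokens labelled $j$ that are kept. Then $\mathbb Er=10t^{-2}\sigma$.

Take an Auerbach basis of $V$ modulo the null space of $\|\cdot\|_\sigma$. It consists of at most $t+1$ vectors $\psi_i$ of norm 1, and every $\psi\in V$ has coordinates at most $\|\psi\|_\sigma$ in absolute value. Hence $\|\psi\|_r\le\|\psi\|_\sigma\sum_i\|\psi_i\|_r$. By Markov's inequality, a) fails with probability $O(1/t)$.

For $\chi\notin\mathcal F$ and a given bin, let $\Sigma$ be the sum of $|\bar\chi_j|$ over the tokens in the bin. Its mean exceeds $2t$ and its terms are at most $\frac12$. Thus $\mathbb E\exp(-\Sigma)\le\exp(-t)$ and $\Pr(\Sigma<1)\le\exp(1-t)$. There are at most $5t^42^t$ such events. So an outcome can be fixed in which a) holds and all these sums are at least 1.

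A *signed sum* from a bin is a signed combination of the elements $g_j$ over its tokens. For each $\chi\notin\mathcal F$, every bin has a signed sum $\gamma$ with $\langle\chi(\gamma)\rangle\ge\frac14$. To find it, add tokens with the signs of $\bar\chi_j$ until the total of $|\bar\chi_j|$ first reaches $\frac14$.

Now form $4t^3+1$ *layers* in turn. A layer is a maximal dissociated family of signed sums, taken from distinct bins that no earlier layer has used. Each layer uses at most $t$ bins, so some bin is never used. By maximality, a signed sum from a bin still unused after a layer is a signed combination of that layer.

Let $\gamma_1,\dots,\gamma_k$ be the last layer. The unused bin shows that $\sum_i\langle\chi(\gamma_i)\rangle\ge\frac14$ for $\chi\notin\mathcal F$, whence

$$\sum_i\langle\chi(\gamma_i)\rangle^2\ge\frac1{16t}\qquad(\chi\notin\mathcal F). \tag{8}$$

Each of the at most $2t$ elements $\pm\gamma_i$ is a signed combination of every earlier layer. Assign to each of them $2t^2$ earlier layers of its own, and fix one representation in each such layer. No token occurs twice. Let $r^+$ count the tokens that occur with a positive sign, and put $r^-=r-r^+$. Then every element $\sum n_i\gamma_i$ with $|n_i|\le2t^2$ equals $gw$ for some integer $w$ with $-r^-\le w\le r^+$.

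Let the $n_i$ be independent, each the difference of two independent binomial variables with parameters $2t^2$ and $\frac12$. Fourier inversion gives

$$|G|\Pr\Big(\sum n_i\gamma_i=s\Big)=\sum_\chi\cos(2\pi\chi(s))\prod_i\cos^{4t^2}(\pi\chi(\gamma_i)).$$

For $s$ as in b), the terms with $\chi\in\mathcal F$ are nonnegative, and the trivial character contributes 1. By (8) and $|\cos\pi\alpha|\le\exp(-4\langle\alpha\rangle^2)$, every other term has absolute value at most $\exp(-t)$. The probability is therefore positive, which proves b).

*Step 3: small errors.* Suppose that a vector $e$ satisfies $|\bar\chi e|\le\frac14$ for every $\chi\in\mathcal E$ with $\bar\chi\in V_0$. We claim that

$$|\psi e|\le\tfrac15\|\psi\|_\sigma\qquad(\psi\in V_0). \tag{9}$$

Choose a basis $\omega_i$ of $V_0$ among the lifts of $\mathcal F$, and let $\psi=\sum\lambda_i\omega_i$ have $\|\psi\|_\sigma\le t^8$. As $\tau$ runs from 0 to 1, round the numbers $\tau\lambda_i$ towards zero, changing one at a time. This gives a walk from 0 with steps $\pm\omega_i$, all of whose points have $\|\cdot\|_\sigma\le2t^8$.

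By induction, each point of the walk is the lift of a member of $\mathcal E$. Indeed, the next point has entries at most $2/(10t)<\frac12$ in absolute value, so it is a lift, and (7) applies. The last point differs from $\psi$ by a combination of the $\omega_i$ with coefficients at most 1 in absolute value. Hence $|\psi e|\le(t+1)/4$, and (9) follows by homogeneity.

*Step 4: rounding.* Put

$$\mathcal B=\{v:|v_j|\le\sigma_j/5\text{ for all }j\},\qquad \Gamma=\{v\in\mathbb R^W:\bar\chi v\in\mathbb Z\text{ for all }\chi\in\mathcal F\}.$$

Let $v^0$ maximize $cv$ over the compact set $\Gamma\cap2\mathcal B$, and put $\eta=cv^0$. Let $Y'=\{y:r^-\le y\le u-r^+\}$. For $\psi\in V$, property a) gives

$$\max_{y\in Y'}\psi y\ \ge\ \psi p+\|\psi\|_\sigma-\|\psi\|_r\ \ge\ \psi(p-2v^0).$$

By separation, some $p'\in Y'$ agrees with $p-2v^0$ on $V$, meaning that $\psi p'=\psi(p-2v^0)$ for all $\psi\in V$. Choose $p'$ to be a vertex of the set of such points. It has at most $t+1$ fractional coordinates. Round them at random to obtain an integer point $y^0\in Y'$ with mean $p'$.

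Also choose $(y,s)$ uniformly among the $2t$ members of Step 1, and put $e=y^0+2v^0-y$. For $\psi\in V$,

$$\psi e=\psi(y^0-p')+\psi(p-y).$$

So $\mathbb E\,\psi e=0$. By (5), the hypothesis of Step 3 holds, since $(t+1)/(10t)+\frac18\le\frac14$.

For $\chi\in\mathcal F$ we have $\chi(s-gy^0)\equiv-\bar\chi e\pmod 1$. Property b) therefore supplies $w$ with $g(y^0+w)=s$ and $y^0+w\in Y$. Moreover $w+e\in\Gamma$. Since $c(y^0+w)\ge f(s)>cy$, taking expectations gives

$$\mathbb E\,cw>2\eta.$$

On the other hand, by a) and separation, some $\hat w\in\mathcal B$ agrees with $w$ on $V$. By (9), some $\hat e\in\mathcal B$ agrees with $e$ on $V_0$. Then $\hat w+\hat e\in\Gamma\cap2\mathcal B$. The vector $-\mathbb E\hat e$ is annihilated by $V_0$, so it too lies in $\Gamma\cap2\mathcal B$. Hence

$$\mathbb E\,cw=\mathbb E\,c(\hat w+\hat e)+c(-\mathbb E\hat e)\le2\eta,$$

a contradiction. ||

## 3. Two Examples

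The first example is the classical triangle [18, Chapter 23], and it shows that (2) is nearly sharp. Consider

$$y+s_1=2kx,\qquad y+s_2=2k(1-x),\qquad x,y,s_1,s_2\ge0.$$

In the $(x,y)$ plane this is the triangle with vertices $(0,0)$, $(1,0)$ and $(\frac12,k)$. The inequality $y\le0$ is valid.

A cut $\phi\le0$ retains the first two vertices. It also retains $(\frac12,k-1)$. If the coefficient of $y$ in $\phi$ is at most 0, compare with $(\frac12,0)$; if it is at least 1, compare with $(\frac12,k)$. By induction, deriving $y\le0$ takes at least $k$ cuts.

Here $m=2$ and $D=4k$, so $2^{h-6}$ cuts are needed. The inequality follows from Gomory's group of order $N=4k$ for the basis $\{x,y\}$, so the bound in Corollary 1.1 cannot be lower than $N/4$.

For $k=\Delta^{m-2}$ with $\Delta\ge2$, the product $kx$ can be generated by $m-2$ extra equations $x_i=\Delta x_{i-1}$, starting from $x_0=x$. Thus a program with $m$ equations and entries at most $\Delta$ can require $\Delta^{m-2}$ cuts. For all such programs, Theorem 1 and Hadamard's inequality give an upper bound whose exponent is $m\log\Delta$ times a polylogarithmic factor.

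The second example shows that Corollary 1.1 has no converse. Consider

$$\min\sum_is_i\quad\text{s.t.}\quad 2y_i-s_i=1,\ \ s_i\ge0\qquad(i=1,\dots,m),$$

with all variables integer. The $m$ cuts $y_i\ge1$ prove that the optimum is $m$.

A lattice $\Lambda$ of index less than $2^m$ contains a vector $v$ with an odd coordinate. Both right-hand sides $\mathbf 1\pm v$ have integer solutions of cost at most $m-1$, and these lie in $X_\Lambda$. Averaging gives $L_\Lambda(\pi)\le m-1$ for every $\pi$. So every group that closes the gap has order at least $2^m$.

## 4. Convergence

**Theorem 6.** In the bounded setting, let the variables outside $J$ form a set $F$ of free variables with zero cost, and let $z$ be an integer. If

$$R=\{x:Ax=b,\ x_J\in Y_J,\ c_Jx_J\le z-1\}$$

has no integer point, then $\kappa(R)$ is at most (2).

*Proof.* Assume $R\neq\emptyset$. A supergroup is used in the analysis, but only a few of its characters enter the refutation.

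*The supergroup.* Extend a maximal independent set of columns of $A_F$ to a basis $B_0$ of columns of $A$. Put

$$Q=(aD+1)|\det B_0|,\qquad G=\mathbb Z^m/(A_F\mathbb Z^F+Q\mathbb Z^m),\qquad t=h^3.$$

The number $Q$ is moderate, so $|G|\le Q^m\le2^t$. Let $g_j$ be the class of $A_j$. The characters of $G$ are the rows $\chi\in Q^{-1}\mathbb Z^m$ with $\chi A_F$ integer, taken modulo $\mathbb Z^m$. Lifts are taken on $J$, and $\bar\chi x_W$ means $\sum_{j\in W}\bar\chi_jx_j$.

As in Bell's convergence theorem [2], this group is large enough to be exact:

$$y\in Y_J\cap\mathbb Z^J\ \text{ and }\ A_Jy=b\text{ in }G\quad\text{imply}\quad c_Jy\ge z. \tag{10}$$

To see this, write $b-A_Jy=A_Fw+Qv$ with $w,v$ integer, and take $x\in R$. Then $Qv=A_F(x_F-w)+A_J(x_J-y)$. Let $\varphi$ be a row of the adjugate of $B_0$ that corresponds to one of the added columns. Then $\varphi A_F=0$ and $|\varphi A_j|\le D$, so $|Q\varphi v|\le aD<Q$, and hence $\varphi v=0$. It follows that $Qv\in A_F\mathbb Z^F$. So $y$ extends to an integer solution of $Ax=b$, which proves (10).

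*Parameters.* With $\rho=4t^{10}$ as before, put

$$\theta=t^{-16},\qquad K=t^{14}\theta^{-\lceil\log t\rceil-1},\qquad\varepsilon=\frac1{tK},\qquad d=\lfloor\log D+m\log(m/\varepsilon)\rfloor.$$

Then $\log K=O(\log^2h)$, $d=O(\log D+m\log^2h)$ and $m+d+1\le t$.

Call a character *tiny* if it has a representative $\chi_0$ with $\|\chi_0B\|_1\le\varepsilon$. Such a representative satisfies $|\chi_0A_j|\le\varepsilon$ for all $j$, and hence $\chi_0A_F=0$.

Call $\chi_1,\dots,\chi_q$ *separated* if no nontrivial signed combination of them is tiny. In that case $q\le d$. Indeed, the translates of $\{\chi:\|\chi B\|_\infty<\varepsilon/(2m)\}$ by the $2^q$ subset sums are disjoint in $\mathbb R^m/\mathbb Z^m$, and each has measure at least $(\varepsilon/m)^m/D$.

*States.* Each new character causes some variables to be set aside, and this disturbs what is known about earlier characters. These are therefore measured again, on the binary schedule of Bentley and Saxe [4]. For $p\ge1$, let $2^{\ell(p)}$ be the largest power of 2 dividing $p$. The *block* of $p$ is $\{p-2^{\ell(p)}+1,\dots,p\}$.

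Separated characters $\chi_1,\dots,\chi_q$ determine sets $W_0=J$ and

$$W_p=\{j\in W_{p-1}:|\bar\chi_{ij}|\le\theta^{\ell(p)+1}\text{ for all }i\text{ in the block of }p\}.$$

A *state of depth $q$* consists of such characters and a rational polyhedron $R_q\subseteq R$ satisfying two conditions.

I) For each $i\le q$ there is a point $y^i\in Y_{W_{i-1}}$, with at most $m+d$ coordinates strictly between their bounds, such that on $R_q$

$$\sum_{j\in W_{i-1}}|\bar\chi_{ij}|\,|x_j-y^i_j|\le\rho.$$

II) For each $p\le q$ and each $i$ in the block of $p$, the oscillation of $\bar\chi_ix_{W_p}$ on $R_q$ is at most $t^{-2}$.

The polyhedron $R$ is a state of depth 0. We record two consequences of the definition.

First, I) shows that for $0<\tau\le1$ the set $\{j\in W_{i-1}:|\bar\chi_{ij}|>\tau\}$ is $4t\rho/\tau$-confined. Use $\xi_j=|x_j-y_j^i|$ when $y^i_j$ is at a bound, and $\xi_j=x_j-\lfloor y_j^i-\rho/\tau\rfloor$ otherwise. Taking unions gives

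$$W_{p-1}\setminus W_p\text{ is }t^{13}\theta^{-\ell(p)-1}\text{-confined},\qquad J\setminus W_q\text{ is }K\text{-confined}. \tag{11}$$

Second, fix $i\le q$, and let $p\le q$ be the last index whose block contains $i$. Every $p'$ with $p<p'\le q$ has $\ell(p')<\ell(p)$. Otherwise $p+2^{\ell(p)}\le q$, and the block of that index contains the block of $p$.

The coefficients of $\bar\chi_i$ on $W_p$ are at most $\theta^{\ell(p)+1}$ in absolute value. By (11), the part of $\bar\chi_ix_{W_p}$ contributed by each set $W_{p'-1}\setminus W_{p'}$ has oscillation at most $2t^{13}\theta$. Together with II), this gives

$$\bar\chi_ix_{W_q}\text{ has oscillation at most }t^{-2}+2t^{14}\theta=3t^{-2}. \tag{12}$$

*What can be refuted in a state.* Let $R_q\ne\emptyset$, and write $W=W_q$ and $T=J\setminus W$. Let $f$ be the group function of Theorem 5 for the variables in $W$. Let $\Omega_i$ be the interval of values of $\bar\chi_ix_W$ on $R_q$.

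For each integer vector $v$ taken by $A_Tx_T$ on $R_q$, let $M_v$ be the set of $y\in Y_W$ such that

$$b-v-A_Wy\in\operatorname{span}A_F,\qquad \bar\chi_iy\in\Omega_i\cap(\chi_i(b-v)+\mathbb Z)\ \ (i\le q),\qquad c_Wy\le f(b-v)-1.$$

By (12), each $M_v$ is empty or is cut out of $Y_W$ by at most $m+q+1$ linear constraints. Let $M$ be the union of the $M_v$. We claim that a rational polyhedron $R'\subseteq R_q$ containing no point with $x_W\in M$ has

$$\kappa(R')\le S,\qquad\text{where }S=D(2K+4)^m\,5^d\,H(K). \tag{13}$$

Enumerate $v=A_Tx_T$, using (4). On the resulting slice,

$$\bar\chi_ix_W-\chi_i(b-v)=(\bar\chi_i-\chi_iA_W)x_W-\chi_iA_Fx_F$$

is a form of oscillation less than 1. Enumerate these $q$ forms. Then derive $c_Tx_T\ge f_T(v)$ by Lemma 4. By (10), $f_T(v)+f(b-v)\ge z$. So any remaining point has $c_Wx_W\le f(b-v)-1$, and hence $x_W\in M_v$. No point remains, and (13) follows.

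In particular, $\kappa(R_q)\le S$ if $M$ is empty.

*A new character.* Suppose that $M$ is not empty. Let $\mathcal M=\{(y,b-v):y\in M_v\}$. Let $\mathcal E$ consist of the characters $\chi=\sum\epsilon_i\chi_i+\chi_0$, with $\epsilon_i\in\{0,\pm1\}$ and $\chi_0$ tiny. We check (5).

The vector $\sum\epsilon_i\bar\chi_i+\chi_0A_W$ has entries at most $t\theta+\varepsilon\le1/(10t)$ in absolute value on $W$, so it is the lift of $\chi$ there. For $y\in M_v$ we have $\chi_0A_Wy=\chi_0(b-v)$. Together with the definition of $M_v$, this gives the congruence in (5). By (11), $\chi_0v$ varies by at most $2\varepsilon K=2/t$. So by (12), $\bar\chi y$ varies over $M$ by at most $5/t\le\frac18$.

Theorem 5 now supplies $\chi_{q+1}\notin\mathcal E$. The characters $\chi_1,\dots,\chi_{q+1}$ are separated, so $q<d$.

Let $y^{q+1}$ be a vertex of a nonempty $M_v$. At most $m+q+1\le m+d$ of its coordinates lie strictly between their bounds. By (6), the inequality in I) for $i=q+1$ holds on $M$. Within $Y_W$, it is equivalent to at most $2^{m+d}$ linear inequalities, one for each choice of signs on those coordinates.

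After multiplication by $Q$, each of these reads $\phi'\le\beta$, where $\phi'$ has integer coefficients at most $Q$ in absolute value. The form $\phi'-\lfloor\beta\rfloor$ is at most $2Qa$ on $R_q$, and its positive slices contain no point with $x_W\in M$. By (13) and Lemma 2 i), the new instance of I) is derived with at most $2^{m+d+1}QaS$ cuts.

*Restoring II).* Put $W'=W_{q+1}$ and $T'=J\setminus W'$. Since (11) used only I), the set $T'$ is now $K$-confined. Let $\mu=t^2K$. For $i$ in the block of $q+1$, let $\omega$ be the lift of the character $\mu\chi_i$, and put

$$\Phi_i=\mu\bar\chi_ix_{W'}+\omega x_{T'}-\mu\chi_ib.$$

This is a form on $R$, because $\Phi_i-\mu\chi_i(Ax-b)$ has integer coefficients and no constant term.

The first term of $\Phi_i$ has oscillation at most $2\mu\rho$, by I). The second has oscillation at most $K$. So $\Phi_i$ can be enumerated at a price of at most $2\mu\rho+K+4\le K^2$. On each slice, $\bar\chi_ix_{W'}$ has oscillation at most $K/\mu=t^{-2}$. Once this is done for the whole block, every slice is a state of depth $q+1$.

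*The count.* Let $\kappa_q$ be the largest value of $\kappa$ over states of depth $q$. We have shown that $\kappa_d\le S$ and

$$\kappa_q\le2^{m+d+1}QaS+K^{2\cdot2^{\ell(q+1)}}\kappa_{q+1}.$$

Since $\sum_{p\le d}2^{\ell(p)}\le d(1+\log d)$, it follows that

$$\log\kappa_0=O(d\log d\,\log K)+O\big((h+m\log K)\log K\big)=O(m\log^5h+\log D\log^3h).\quad ||$$

It remains to remove the dependence on $n$, $b$, $c$ and the bounds. This uses proximity arguments in the manner of [10, 13].

A *circuit* is a primitive integer kernel vector of minimal support. For a matrix whose columns are among the vectors $\pm A_j$, a circuit has at most $m+1$ nonzero entries, each at most $D$ in absolute value. Every kernel vector is a nonnegative combination of circuits that agree with it in sign, using no more circuits than there are columns [18].

Since $B$ is triangular and $\|B^{-1}A_j\|_\infty\le1$, there are at most $n_0=3^mD$ distinct vectors $\pm A_j$. Put $\Pi=(m+1)Dn_0$.

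**Lemma 7.** Let $l_j=0$ for $j\in C$, and let $x^*\in P$ satisfy $x^*_C=0$. For every integer $x\in P$ there is an integer $x'\in P$ with $x'_C\le x_C$ and $\sum_{j\in C}x'_j\le\Pi$.

*Proof.* Group the indices with $x_j\ne x_j^*$ according to the vector $\operatorname{sign}(x^*_j-x_j)A_j$. Let $w$ list the totals of $|x_j^*-x_j|$ over the groups. Then $w$ is a nonnegative kernel vector for at most $n_0$ columns. Decompose it into circuits and round the multipliers down. This gives an integer kernel vector $w'$ with $0\le w'\le w$ and $\|w-w'\|_1\le\Pi$.

In each group, move $x$ towards $x^*$ by the number of unit steps that $w'$ prescribes. Use the variables in $C$ first, and take at most $\lceil|x_j^*-x_j|\rceil$ steps on variable $j$. The result is in $P$, and its sum over $C$ is at most $\|w-w'\|_1$. ||

*Proof of Theorem 1.* Assume $P\ne\emptyset$. Let $z(c)$ be the minimum of $cx$ over the integer points of $P$. It suffices to derive $cx\ge z(c)$. If there is no integer point, take $c=0$ and $z(c)=\infty$. Otherwise $cx$ is bounded below on $P$, since $P$ and its integer hull have the same recession cone.

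Let $x^*$ be an optimal solution of the linear program. Replace $c$ by the reduced costs, give fixed variables cost zero, and translate and reflect the variables. We may then assume that $c\ge0$, and that $l_j=x^*_j=0$ and $u_j\ge1$ on the support $C$ of $c$.

*Few variables.* Among variables outside $C$, replace those with a common column by their sum. Among variables in $C$ with a common column, keep the $\Pi-1$ cheapest. Replace the others, if any, by their sum, and give it the least of their costs.

This is an integer linear map that does not increase cost. It does not lower the integer optimum either. Indeed, by Lemma 7 the new problem, if feasible, has an optimal solution with at most $\Pi$ units of positive cost. These units can be placed on the $\Pi$ cheapest original variables of each column at no greater cost. The set of columns is unchanged, so we may assume that $n\le n_0(\Pi+1)$, which is moderate.

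*Small costs.* Suppose that there is an integer point, and let $\hat x$ be an optimal one with $\sum_C\hat x_j\le\Pi$. Consider the cone of vectors $c'\ge0$, supported on $C$, such that $c'(x-\hat x)\ge0$ for all integer $x\in P$ with $\sum_Cx_j\le\Pi$. This cone is pointed, and is defined by finitely many inequalities with integer coefficients at most $\Pi$ in absolute value.

Hence $c$ is a nonnegative combination of at most $n$ integer vectors of the cone with entries at most $(n\Pi)^n$. By Lemma 7, $\hat x$ is optimal for each of them. At the cost of a factor $n$, we may therefore assume that $c$ is integer and that $\log(\|c\|_\infty+1)$ is moderate.

*Short ranges.* By Lemmas 3 and 7, it suffices up to a moderate factor to refute each polyhedron

$$R_c=P\cap\Big\{cx\le z(c)-1,\ \sum_{j\in C}x_j\le2\Pi\Big\},$$

where $C$ now denotes the support of the scaled cost $c$. Assume $R_c\ne\emptyset$.

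Put $\Pi'=2\Pi nD$, and let $F$ be the set of variables whose oscillation on $R_c$ exceeds $2n\Pi'$. It is disjoint from $C$. By averaging, there is a point $\bar x\in R_c$ whose coordinates in $F$ are all at distance at least $\Pi'$ from their bounds.

Drop the bounds on the variables in $F$. Bound each other variable by the smallest integer interval containing its range on $R_c$. Together with $Ax=b$ and $cx\le z(c)-1$, this defines a polyhedron $R\supseteq R_c$.

The polyhedron $R$ has no integer point. For suppose that $x$ were one, and write $\bar x-x=\sum\lambda_iv^i$, with at most $n$ circuits agreeing in sign with $\bar x-x$. A circuit with $v^i_C\neq0$ has $\lambda_i\le2\Pi$. Put

$$x'=x+\sum_{i:\,v^i_C=0}\lfloor\lambda_i\rfloor v^i.$$

Then $x'$ lies coordinatewise between $x$ and $\bar x$, and $\|x'-\bar x\|_\infty\le\Pi'$. So $x'$ is an integer point of $P$ with $cx'=cx<z(c)$, which is impossible.

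After translation, $R$ satisfies the hypotheses of Theorem 6; when $z(c)=\infty$, take $c=0$ and $z=1$ there. This completes the proof. ||

## 5. Summary

Bell's paper ends with three ways to improve a bound: add a cut and form a new group, enlarge the group, or change the basis. Corollary 1.1 applies to each step of any mixture of these, provided that the added inequalities are written with integer data. If all the groups have order at most $N$, each step can be replaced by $N^{O((\log\log N)^5)}$ Chvátal–Gomory cuts. The second example shows that a single group cannot imitate cuts in return.

The bound obtained is almost polynomial, but it is not polynomial. The excess comes from the depth of the halving in Lemma 4 and from the repeated measurement of characters in Theorem 6. It remains open whether $N^{O(1)}$ cuts always suffice, even for the knapsack problem. Nothing is claimed here about mixed integer programs, or about the number of cuts used by a prescribed rule such as Gomory's lexicographic method.
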